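# SHARP LIMITS FOR FEASIBLE PATH-FOLLOWING IN DIRICHLET CONTROL WITH $H^s$ CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau–Yosida paths are studied for Dirichlet control of the Poisson equation with an upper bound on the control and the cost $|(I-\Delta_\Gamma)^{s/2}u|_{L^2}^2$, $s\ge 1/2$. The data are smooth, the boundary is smooth and connected, and the dimension is arbitrary. For $2\le p\le\infty$, the condition $s\le 1+1/(2p)$ is shown to be necessary and sufficient for every such problem to have a fixed shift in $L^p$ that makes the path feasible. In particular, the limit for square integrable shifts is $s=5/4$. For $1<s<2$, constant shifts of size $\gamma^{1-1/s}$ give feasibility at large path parameters $\gamma$. This growth is necessary in the worst case, provided $s<3/2$ if the domain is planar. For $5/4<s<3/2$, the value functional of the unshifted path converges with the sharp worst-case order $\gamma^{1-5/(2s)}$. The central step is a regularity theorem: for $1<s<3/2$ the optimal control belongs to $H^{5/2}$, and the index $5/2$ cannot be raised.

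**1. Introduction.** Quadratic penalty methods normally approach the solution of an inequality constrained problem from outside the feasible set. A shift in the penalty term can change this. To be specific, let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with connected $C^\infty$ boundary $\Gamma$. Let $f,y_d\in C^\infty(\bar\Omega)$, $\psi\in C^\infty(\Gamma)$, $\beta>0$, and $s\ge1/2$. We consider

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize } J(y,u)=\tfrac12|y-y_d|^2_{L^2(\Omega)}+\tfrac\beta2|(I-\Delta_\Gamma)^{s/2}u|^2_{L^2(\Gamma)}\\
&\text{subject to } -\Delta y=f\text{ in }\Omega,\quad y=u\text{ on }\Gamma,\quad u\le\psi\text{ on }\Gamma .
\end{aligned}
$$

Given $\gamma>0$ and a shift $\bar\lambda\in L^2(\Gamma)$, the regularized problem is

$$
(\mathrm P_\gamma)\qquad\text{minimize } J(y,u)+\frac1{2\gamma}\big|(\bar\lambda+\gamma(u-\psi))^+\big|^2_{L^2(\Gamma)}
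$$

subject to the state equation. We write $u_\gamma$ for its optimal control and $V(\gamma)$ for its value. A fixed shift is called *feasible* if $u_\gamma\le\psi$ for all large $\gamma$.

Feasible shifts for second order obstacle problems appear in [13, 10]. Hintermüller and Kunisch [11, section 3.2] carried them over to (P). Under weaker smoothness assumptions than ours, they showed that large shifts are feasible for $s=1$, $n\le4$, and indicated the same for $s=1/2$, $n\le3$. For $\bar\lambda=0$ they steer $\gamma$ by modeling $V$ as

$$
C_1-\frac{C_2}{(D+\gamma)^r},\tag{1.1}
$$

where $r>0$ is chosen in advance. Their feasibility proof uses a maximum principle, which is lost for $s>1$. We determine how far feasibility and the choice $r=1$ extend. The results are as follows.

- Let $2\le p\le\infty$. Every smooth $\psi$ admits a feasible shift in $L^p(\Gamma)$ if $s\le1+1/(2p)$. For each larger $s$, some smooth $\psi$ admits none (Theorem 5.2).
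- For $1<s<2$ and large $\gamma$, a constant shift $K\gamma^{1-1/s}$ gives $u_\gamma<\psi$ (Theorem 3.1). No smaller order works uniformly on bounded sets of smooth obstacles, provided $s<3/2$ when $n=2$ (Theorem 5.1).
- For $s\le5/4$, the exponent $r=1$ in (1.1) is asymptotically exact. For $5/4<s<3/2$, the best convergence order valid for all smooth $\psi$ is $r=5/(2s)-1$ (Theorem 6.1).
- For $1<s<3/2$, the optimal control belongs to $H^{5/2}(\Gamma)$, and this index is optimal (Theorem 4.1 and Proposition 5.2).

For $s\le1$, the shift in the first statement is a constant. For $s>1$, the statement is one of existence: the shift we exhibit is the Lagrange multiplier, and the task is to prove its integrability.

Problem (P) is an obstacle problem of order $2s$. The regularity theory for order four is due to Frehse [7, 8] and Caffarelli and Friedman [3]. The closest result known to us is that of Danielli, Haj Ali, and Petrosyan [6]. For $(-\Delta)^s$ in Euclidean space, $1<s<2$, they obtain solutions in $C^{1,1}_{\rm loc}\cap H^{1+s}$. This places the multiplier in $H^{1-s}$, a space of negative order. For the related interaction energies, Balagué et al. [1] bound the dimension of minimizing measures from below. Theorem 4.1 gains $3/2-s$ derivatives over $H^{1+s}$, which reaches $L^2$ multipliers exactly up to $s=5/4$. Rates for Moreau–Yosida paths with state constraints are studied in [12].

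The number $5/4$ can be anticipated from the one-dimensional equilibrium profiles $(\rho^2-\xi^2)^{1-s}$, $|\xi|<\rho$; see [4]. Their squared $L^2$-norm is proportional to $\rho^{5-4s}$. Our examples imitate this scaling in thin layers. To prove that nothing worse occurs, we test the optimality system along a strictly feasible path with $(I-\Delta_\Gamma)^{2-s}\sqrt{\psi-u_\gamma}$. Here we borrow the inequality $\int\sqrt w\,\Delta^2w\ge0$ for positive $w$ in flat space. Inequalities of this type are known from the work of Langer and Maz'ya [14] and from thin film equations [5]. A pointwise relative is given in [16].

Section 2 reduces the problem to the boundary. Constant shifts are treated in section 3 and used in section 4 to prove regularity. Section 5 contains the examples, and section 6 deals with the value functional.

**2. Problem formulation and auxiliary results.** Set $d=n-1$, $\Lambda=I-\Delta_\Gamma$, and $P_t=e^{-t\Lambda}$. Function spaces refer to $\Gamma$. We write $|v|_\alpha=|\Lambda^{\alpha/2}v|_{L^2}$ for the norm of $H^\alpha$, $\langle\cdot,\cdot\rangle$ for the duality pairing, and $v^\pm=\max(\pm v,0)$. Nonnegative elements of $H^{-s}$ are identified with finite measures. The data $\Omega,f,y_d,\beta$ are arbitrary and fixed; only $\psi$ varies in the examples.

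Let $S$ be the harmonic extension operator and $S^*$ its $L^2$-adjoint. We divide $J$, $\gamma$, and $\bar\lambda$ by $\beta$, which affects none of the assertions. Eliminating $y$ then turns $J$, up to a constant, into

$$
\tfrac12\langle A(u-\tilde u),u-\tilde u\rangle,\qquad A=\Lambda^s+B,\qquad B=\beta^{-1}S^*S,
$$

where $\tilde u\in C^\infty$ is the unconstrained optimal control. We use three standard facts.

(F1) The operators $\Lambda^\alpha$ and $B$ are pseudodifferential of orders $2\alpha$ and $-1$, respectively [17, 2]. Hence $A$ is elliptic and $A^{-1}$ has order $-2s$. An operator of order $-\alpha<0$ maps $L^p$ into the Bessel potential space $H^{\alpha,p}$, $1<p<\infty$, and is compact on $C(\Gamma)$. Its kernel is smooth off the diagonal, is $O(\operatorname{dist}(x,x')^{\alpha-d})$ if $\alpha<d$, and is bounded if $\alpha>d$. Its commutator with a smooth vector field again has order $-\alpha$. See [18, Chap. VI].

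(F2) We have $P_t1=e^{-t}$. The kernel of $P_t$ is symmetric and positive, and on bounded time intervals it satisfies [15]

$$
c\,t^{-d/2}e^{-C\operatorname{dist}(x,x')^2/t}\le P_t(x,x')\le C\,t^{-d/2}e^{-c\operatorname{dist}(x,x')^2/t}.
$$

For $\alpha>0$, the operator $\Lambda^{-\alpha}=c_\alpha\int_0^\infty t^{\alpha-1}P_t\,dt$ preserves order and fixes constants.

(F3) Let $0<\alpha\le1$ and $\Lambda^\alpha v\in C(\Gamma)$. Then $\Lambda^\alpha v\ge v$ at global maximum points of $v$, and $\Lambda^\alpha v\le v$ at global minimum points. Indeed, by subordination $e^{-t\Lambda^\alpha}$ is a positive strongly continuous semigroup on $C(\Gamma)$ that maps $1$ to $e^{-t}$, and one differentiates at $t=0$.

Let $u^*$ solve (P), and put $Q=\psi-\tilde u$, $w^*=\psi-u^*$, and $w_\gamma=\psi-u_\gamma$. Choosing a smooth $\psi$ is the same as choosing a smooth $Q$. The necessary and sufficient optimality conditions are

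$$
w^*=Q+A^{-1}\lambda^*\ge0,\qquad 0\le\lambda^*\in H^{-s},\qquad\langle\lambda^*,w^*\rangle=0,\tag{2.1}
$$

$$
w_\gamma=Q+A^{-1}\lambda_\gamma,\qquad\lambda_\gamma=(\bar\lambda-\gamma w_\gamma)^+ .\tag{2.2}
$$

On $H^{-s}$ we use the equivalent norm $|\nu|_*=\langle\nu,A^{-1}\nu\rangle^{1/2}$ and the dual energy $\mathcal E(\nu)=\frac12|\nu|_*^2+\langle\nu,Q\rangle$. Then

$$
\mathcal E(\nu)-\mathcal E(\mu)=\tfrac12|\nu-\mu|_*^2+\langle\nu-\mu,Q+A^{-1}\mu\rangle .\tag{2.3}
$$

In particular, $\lambda^*$ minimizes $\mathcal E$ over $\nu\ge0$. If $w_\gamma\ge0$, then

$$
|\lambda_\gamma-\lambda^*|_*^2=\langle\lambda_\gamma-\lambda^*,w_\gamma-w^*\rangle\le\langle\lambda_\gamma,w_\gamma\rangle .\tag{2.4}
$$

PROPOSITION 2.1. *Let $2\le p\le\infty$. If some $\bar\lambda\in L^p$ gives $u_\gamma\le\psi$ along a sequence $\gamma\to\infty$, then $\lambda^*\in L^p$. Conversely, if $\lambda^*\in L^p$, then $\lambda^*$ is a feasible shift.*

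*Proof.* If $w_\gamma\ge0$, then $0\le\lambda_\gamma\le\bar\lambda^+$ and $\lambda_\gamma w_\gamma\le(\bar\lambda^+)^2/\gamma$. By (2.4), $\lambda_\gamma\to\lambda^*$ along the sequence, so $0\le\lambda^*\le\bar\lambda^+$. Conversely, $\lambda^*\in L^2$ implies $\lambda^*w^*=0$ a.e. Hence $(w^*,\lambda^*)$ solves (2.2) with $\bar\lambda=\lambda^*$ for every $\gamma$. □

**3. Feasibility for constant shifts.** In this section $1/2\le s<2$, $\kappa=(1-1/s)^+$, and $s_1=\min(s,1)$. For $s\le1$, the next lemma is the usual estimate of Lewy–Stampacchia type. For $s>1$, its second assertion is a penalized version of the potential theoretic bounds in [3, 6].

LEMMA 3.1. *Let $v,h\in C(\Gamma)$ satisfy $\Lambda^sv=\gamma v^--h$. Then, with $C$ depending only on $s$,*

$$
|\gamma v^-|_{L^\infty}\le C\gamma^\kappa|h|_{L^\infty},\qquad|\Lambda^{s_1}v|_{L^\infty}\le C|h|_{L^\infty}.
$$

*Proof.* Put $\nu=\gamma v^-$ and $\ell=|v^-|_{L^\infty}$, and take any $H>|h|_{L^\infty}$. If $\ell=0$, the claim follows from (F2). Otherwise let $v(x_0)=-\ell$. For $s\le1$, (F3) gives $\gamma\ell\le h(x_0)$, and both estimates follow.

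Now let $\sigma=s-1\in(0,1)$ and $U=\Lambda^{-\sigma}\nu\ge0$. Then $|\Lambda v-U|\le H$, and (F3) gives $U(x_0)\le H$. Since $\Lambda v\ge-H$, the identity

$$
v-P_tv=\int_0^tP_\tau\Lambda v\,d\tau\tag{3.1}
$$

shows that $P_tv(x_0)\le-\ell+Ht$. As $\nu\ge-\gamma v$, we obtain

$$
H\ge U(x_0)\ge c_\sigma\int_0^{\ell/H}t^{\sigma-1}\gamma(\ell-Ht)\,dt=c\,\gamma\ell^sH^{-\sigma}.\tag{3.2}
$$

Thus $\ell\le C\gamma^{-1/s}H$, which is the first estimate.

Let $x_1$ maximize $U$. By (F3), $\nu(x_1)\ge U(x_1)>0$. Hence $v(x_1)<0$ and $v(x_1)-P_tv(x_1)\le\ell$. Applying (3.1) with $t=\ell/H$, we find $\tau\in[0,\ell/H]$ with $P_\tau\Lambda v(x_1)\le H$, and therefore $P_\tau U(x_1)\le2H$. Since $\sigma<1$,

$$
P_\tau U=c_\sigma\int_\tau^\infty(t-\tau)^{\sigma-1}P_t\nu\,dt\ge c_\sigma\int_\tau^\infty t^{\sigma-1}P_t\nu\,dt\ge U-C\tau^\sigma\gamma\ell .
$$

By (3.2), $\tau^\sigma\gamma\ell\le CH$. So $U\le CH$, which proves the second estimate. □

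THEOREM 3.1. *Let $1/2\le s<2$. There are $K,C>0$, depending on $\psi$ only through a bound for $|\psi|_{C^4}$, such that every constant shift with $K\gamma^\kappa\le\bar\lambda\le\gamma$ gives*

$$
u_\gamma<\psi\text{ on }\Gamma,\qquad|\Lambda^{s_1}w_\gamma|_{L^\infty}\le C,\qquad|u_\gamma-u^*|_s^2\le C\bar\lambda/\gamma .
$$

*Proof.* Let $\delta=\bar\lambda/\gamma\in[0,1]$ and $v=w_\gamma-\delta$, so that $\lambda_\gamma=\gamma v^-$. From

$$
|\lambda_\gamma|_*^2=\langle\lambda_\gamma,w_\gamma-Q\rangle\le\langle\lambda_\gamma,\delta-Q\rangle
$$

we get $|\lambda_\gamma|_*+|w_\gamma|_s\le C$, uniformly in $\gamma$ and $\delta$. By (2.2),

$$
\Lambda^sw_\gamma=\lambda_\gamma-g_\gamma,\qquad g_\gamma=Bw_\gamma-AQ .\tag{3.3}
$$

If $w_\gamma\in L^p$, $2\le p<\infty$, then (3.3) gives $w_\gamma\in H^{2s,p}$. After finitely many Sobolev embeddings, $w_\gamma$ and $g_\gamma$ are continuous. Lemma 3.1 therefore applies with $h=g_\gamma+\delta$ and yields

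$$
|\Lambda^{s_1}v|_{L^\infty}\le C(1+|v|_{L^\infty}).
$$

Since $\Lambda^{-s_1}$ is compact on $C(\Gamma)$, Ehrling's lemma gives $|v|_{L^\infty}\le\eta|\Lambda^{s_1}v|_{L^\infty}+C_\eta|v|_0$ for every $\eta>0$. Hence $v$, $\Lambda^{s_1}v$, and $h$ are uniformly bounded.

Lemma 3.1 now shows that $\lambda_\gamma\le K_0\gamma^\kappa$, with $K_0$ independent of $\gamma$ and $\delta$. For $K>K_0$ we obtain $\bar\lambda-\gamma w_\gamma\le\lambda_\gamma<\bar\lambda$, that is, $w_\gamma>0$. Finally, (2.4) gives $|\lambda_\gamma-\lambda^*|_*^2\le\delta\langle\lambda_\gamma,1\rangle\le C\delta$. □

For $s\le1$, every sufficiently large constant is thus a feasible shift in every dimension, and $\lambda^*\in L^\infty$.

**4. Regularity of the multiplier.** Throughout this section,

$$
1<s<\tfrac32,\qquad a=\tfrac52-s\in(1,\tfrac32).
$$

We begin with a version on $\Gamma$ of the inequality mentioned in the introduction.

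LEMMA 4.1. *There is $C=C(\Gamma)$ such that every positive $w\in C^2(\Gamma)$ satisfies*

$$
\langle\Lambda w,\Lambda\sqrt w\rangle\ge-C\int_\Gamma\sqrt w\,|\Delta_\Gamma w| .
$$

*Proof.* By approximation we may assume that $z=\sqrt w$ is smooth. Write $\Delta=\Delta_\Gamma$. Multiplying Bochner's formula by $z$ and integrating by parts, we get

$$
\tfrac32\int|\nabla z|^2\Delta z=\int z\big(|\nabla^2z|^2-(\Delta z)^2+\operatorname{Ric}(\nabla z,\nabla z)\big).
$$

Since $\Delta w=2z\Delta z+2|\nabla z|^2$, it follows that

$$
\int\Delta w\,\Delta z=\int z\Big(\tfrac23(\Delta z)^2+\tfrac43|\nabla^2z|^2+\tfrac43\operatorname{Ric}(\nabla z,\nabla z)\Big)\ge-C\int z|\nabla z|^2 .
$$

Moreover, $2\int z|\nabla z|^2=\int\nabla w\cdot\nabla z=-\int z\Delta w$. The remaining terms of $\langle\Lambda w,\Lambda z\rangle$ are $\int wz$ and $2\int\nabla w\cdot\nabla z$, and both are nonnegative. □

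PROPOSITION 4.1. *The function $w^*$ is continuous, $\Lambda w^*\in L^\infty$, and*

$$
\int_0^\infty\langle\lambda^*,P_t\sqrt{w^*}\rangle\,t^{s-3}\,dt<\infty .\tag{4.1}
$$

*Proof.* We follow the path of Theorem 3.1 with $\bar\lambda=K\gamma^{1-1/s}$ and let $\gamma\to\infty$. Then $\delta=\bar\lambda/\gamma\to0$, $\lambda_\gamma\to\lambda^*$ in $H^{-s}$, and $\Lambda w_\gamma$ is bounded in $L^\infty$. Hence $w_\gamma\to w^*$ uniformly and $\Lambda w^*\in L^\infty$.

The right-hand side of (3.3) is continuous and $2s>2$, so $w_\gamma\in C^2$. By strict feasibility, $z=\sqrt{w_\gamma}\in C^2$. Also, $g_\gamma$ is bounded in $H^{s+1}\subset H^{4-2s}$. Testing (3.3) with $\Lambda^{2-s}z$ and using Lemma 4.1, we find

$$
\langle\lambda_\gamma,\Lambda^{2-s}z\rangle=\langle\Lambda w_\gamma,\Lambda z\rangle+\langle\Lambda^{2-s}g_\gamma,z\rangle\ge-C .
$$

Put $\zeta=z-\sqrt\delta$. Since $\langle\lambda_\gamma,1\rangle$ is bounded, the spectral theorem gives

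$$
-C\le\langle\lambda_\gamma,\Lambda^{2-s}\zeta\rangle=c\int_0^\infty\langle\lambda_\gamma,\zeta-P_t\zeta\rangle\,t^{s-3}\,dt,\qquad c>0 .\tag{4.2}
$$

Both $\lambda_\gamma=\gamma(\delta-w_\gamma)^+$ and $\zeta^-$ are nonnegative, nonincreasing functions of $w_\gamma$. Therefore

$$
\begin{aligned}
\langle\lambda_\gamma,\zeta^--P_t\zeta^-\rangle={}&(1-e^{-t})\langle\lambda_\gamma,\zeta^-\rangle\\
&+\tfrac12\iint P_t(x,x')\big(\lambda_\gamma(x)-\lambda_\gamma(x')\big)\big(\zeta^-(x)-\zeta^-(x')\big)\,dx\,dx'\ \ge0 .
\end{aligned}
$$

As $\lambda_\gamma\zeta^+=0$, we conclude that $\langle\lambda_\gamma,\zeta-P_t\zeta\rangle\le-\langle\lambda_\gamma,P_t\zeta^+\rangle$. So (4.2) implies

$$
\int_0^\infty\langle\lambda_\gamma,P_t\zeta^+\rangle\,t^{s-3}\,dt\le C .
$$

For each $t>0$, $P_t\zeta^+\to P_t\sqrt{w^*}$ in $H^s$. Fatou's lemma yields (4.1). □

THEOREM 4.1. *Let $1<s<3/2$. Then $u^*\in H^{5/2}$, $\lambda^*\in H^{5/2-2s}$, and*

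$$
\int_0^\infty F(t)\,t^{-1-a}\,dt<\infty,\qquad\text{where }F(t)=\langle\lambda^*,P_tw^*\rangle .\tag{4.3}
$$

*If $s\le5/4$, then also $\lambda^*\in L^{1/(2s-2)}$.*

*Proof.* By (2.1), $\lambda^*$ is supported in $\mathcal A=\{w^*=0\}$. Since $w^*\ge0$, the inhomogeneous Harnack inequality [9, Thms. 8.17, 8.18] gives

$$
\sup_{B_R}w^*\le C\big(\inf_{B_R}w^*+R^2|\Delta_\Gamma w^*|_{L^\infty}\big)
$$

on small balls. Thus $w^*(x')\le C\operatorname{dist}(x,x')^2$ for $x\in\mathcal A$ and $x'\in\Gamma$; for $d=1$ this is Taylor's formula. By (F2), there is $b>1$ with

$$
\operatorname{dist}(x,x')P_t(x,x')\le C\sqrt t\,P_{bt}(x,x'),\qquad t\le1 .
$$

Consequently, $P_tw^*\le C\sqrt t\,P_{bt}\sqrt{w^*}$ on $\mathcal A$ for $t\le1$. Define

$$
W(x)=\int_0^\infty P_tw^*(x)\,t^{-1-a}\,dt,\qquad x\in\mathcal A .
$$

Since $-\frac12-a=s-3$, (4.1) gives $\int W\,d\lambda^*<\infty$. This is (4.3).

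Next, $\Lambda^sw^*=\lambda^*-g$ with $g=Bw^*-AQ\in H^{s+1}\cap L^\infty$. Let $\omega_i$ be the eigenvalues of $\Lambda$, and let $\hat\lambda_i,\hat g_i$ be the coefficients of $\lambda^*,g$ in an orthonormal eigenbasis. As $F\ge0$ and $F(0)=0$,

$$
\sum_i(1-e^{-t\omega_i})^2\omega_i^{-s}\hat\lambda_i(\hat\lambda_i-\hat g_i)=F(2t)-2F(t)\le F(2t).
$$

Using $2\hat\lambda_i(\hat\lambda_i-\hat g_i)\ge\hat\lambda_i^2-\hat g_i^2$, we obtain

$$
\sum_i(1-e^{-t\omega_i})^2\omega_i^{-s}\hat\lambda_i^2\le2F(2t)+\sum_i(1-e^{-t\omega_i})^2\omega_i^{-s}\hat g_i^2 .
$$

We integrate against $t^{-1-a}dt$. Since $\int_0^\infty(1-e^{-t\omega})^2t^{-1-a}dt=c\,\omega^a$ for $0<a<2$, (4.3) shows that $\sum_i\omega_i^{a-s}\hat\lambda_i^2<\infty$. Hence $\lambda^*\in H^{5/2-2s}$ and $u^*=\tilde u-A^{-1}\lambda^*\in H^{5/2}$.

Finally let $s\le5/4$, so that $s\le a$, $\lambda^*\in L^2$, and $w^*\in H^{2s}$. Then, with $c>0$,

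$$
\lambda^*-g=\Lambda^sw^*=c\lim_{\tau\to0}\int_\tau^\infty(I-P_t)^2w^*\,t^{-1-s}\,dt\quad\text{in }L^2 .
$$

On $\mathcal A$ we have $(I-P_t)^2w^*\le P_{2t}w^*$, and also $P_tw^*\le Ct$ by (3.1). Therefore, a.e. on $\mathcal A$ and for all $T>0$,

$$
\lambda^*\le C+C\int_0^\infty P_tw^*\,t^{-1-s}\,dt\le C\big(1+T^{a-s}W+T^{1-s}\big).
$$

Where $W$ is finite, the choice $T=(1+W)^{-1/(a-1)}$ gives $\lambda^*\le C(1+W)^{(s-1)/(a-1)}$. For $p=1/(2s-2)$ we have $p-1=(a-1)/(s-1)$, and hence

$$
\int_\Gamma(\lambda^*)^p\le C\int(1+W)\,d\lambda^*<\infty .\qquad\square
$$

**5. Examples.** Let $s>1$. We first construct bounded families of smooth obstacles that force the multiplier into a thin layer. Infinitely many layers are then combined in a single problem.

**5.1. A thin layer.** Fix a codimension $k\in\{1,2\}$ with $k\le d$, and a number $\theta$ with

$$
0<\theta<k/2,\qquad\theta\le s-1 .
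$$

In a given nonempty open set $O\subset\Gamma$, let $\Sigma$ be a small coordinate sphere of dimension $d-k$, or a point if $d=k$. A neighborhood of $\Sigma$ in $O$ has product coordinates $(\hat x,\xi)\in\Sigma\times\mathbb R^k$, $|\xi|<2$. Put $\Sigma_\rho=\{|\xi|\le\rho\}$.

Choose $q\in C^\infty(\Gamma)$ with $q=|\xi|^2$ on $\Sigma_1$ and $q\ge1$ elsewhere. Choose $\phi\in C_c^\infty(\{|\xi|<1\})$ with $0\le\phi\le1$ and $\phi=1$ for $|\xi|\le1/2$. For $0<\rho\le1/10$ define

$$
\mu=\epsilon_0\rho^{-2\theta}\phi(\xi/\rho),\qquad m=\int_\Gamma\mu\asymp\epsilon_0\rho^{k-2\theta}.
$$

In this subsection, all constants, including $\epsilon_0$, are independent of $\rho$.

LEMMA 5.1. *For sufficiently small $\epsilon_0>0$ there is a family $Q_\rho$, bounded in $C^\infty(\Gamma)$, such that $Q_\rho\ge1$ outside $\Sigma_1$ and*

$$
\tfrac12q\le Q_\rho+A^{-1}\mu\le2q .\tag{5.1}
$$

*Proof.* A ball of radius $R$ meets $\Sigma_\rho$ in a set of measure at most $CR^{d-k}\min(R,\rho)^k$. Summing over dyadic $R$ and using $0<2\theta<k$, we get

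$$
\sup_x\int_{\Sigma_\rho}\operatorname{dist}(x,x')^{2\theta-d}\,dx'\le C\rho^{2\theta}.
$$

Since $2-2s\le-2\theta$, the kernel bound in (F1) now shows that

$$
|T\mu|_{C^2}\le C_T\,\epsilon_0\quad\text{for every pseudodifferential }T\text{ of order }-2s .\tag{5.2}
$$

Let $Z=A^{-1}\mu$. Let $X_1,\dots,X_l$ be smooth vector fields on $\Gamma$ that agree on $\Sigma_1$ with lifts of vector fields on $\Sigma$. They annihilate $\mu$, so

$$
X_1\cdots X_lZ=[X_1,[\dots,[X_l,A^{-1}]\dots]]\,\mu .
$$

By (5.2), $Z(\cdot,0)$ and $\nabla_\xi Z(\cdot,0)$ are bounded in $C^\infty(\Sigma)$. Hence

$$
Q_\rho=q-\phi(\xi)\big(Z(\hat x,0)+\xi\cdot\nabla_\xi Z(\hat x,0)\big)
$$

is bounded in $C^\infty(\Gamma)$. We have $|Q_\rho+Z-q|\le C\epsilon_0q$. On $\Sigma_{1/2}$ this follows from Taylor's formula and $|Z|_{C^2}\le C\epsilon_0$, and elsewhere from $q\ge1/4$. It remains to take $C\epsilon_0\le1/2$. □

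We fix such an $\epsilon_0$ and write $\mathcal E_\rho$ for the dual energy with $Q=Q_\rho$.

LEMMA 5.2. *The following holds for all sufficiently small $\rho$. Suppose that $0\le\nu\in H^{-s}$ and*

$$
\mathcal E_\rho(\nu)\le\mathcal E_\rho(\mu)+M\rho^2,\qquad M=\max(m,\nu(\Gamma)).
$$

*Then $\nu(\Gamma)\le2m$ and $\nu(\Sigma_{5\rho})\ge m/2$. If $\nu\in L^p$, $2\le p\le\infty$, then*

$$
|\nu|_{L^p}\ge c\,\rho^{k/p-2\theta}.\tag{5.3}
$$

*Proof.* Since $q\le\rho^2$ on the support of $\mu$, (2.3) and (5.1) imply

$$
|\nu-\mu|_*^2+\langle\nu,q\rangle\le6M\rho^2 .
$$

As $\rho^2/m\to0$, testing with $1$ gives $|\nu(\Gamma)-m|\le C\rho\sqrt M\le M/5$ for small $\rho$. Thus $M\le5m/4$ and $\nu(\Gamma)\ge4M/5$. Outside $\Sigma_{5\rho}$ we have $q\ge25\rho^2$, so $\nu$ has mass at most $6M/25$ there. Hence $\nu(\Sigma_{5\rho})\ge14M/25\ge m/2$. Hölder's inequality gives (5.3). □

LEMMA 5.3. *For small $\rho$, the multiplier $\nu$ of (2.1) with $Q=Q_\rho$ satisfies the conclusions of Lemma 5.2 and is supported in $\Sigma_1$. It is bounded in $H^{-s}$ uniformly in $\rho$.*

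*Proof.* Lemma 5.2 applies because $\nu$ minimizes $\mathcal E_\rho$. Boundedness follows from $|\nu|_*^2=-\langle\nu,Q_\rho\rangle$.

Write $A^{-1}=\Lambda^{-s}-\Lambda^{-s}BA^{-1}$ and $R=\operatorname{dist}(x,x')$. Integrating over $R^2\le t\le2R^2$ in (F2) shows that the kernel of $\Lambda^{-s}$ is at least $cR^{2s-d}$. The second operator has order $-4s-1$, so its kernel is $O(1+R^{2s+1-d})$ by (F1). The kernel of $A^{-1}$ is therefore bounded below.

It follows that $w=Q_\rho+A^{-1}\nu\ge1-Cm\ge1/2$ a.e. outside $\Sigma_1$ for small $\rho$. Every smooth $\varphi$ supported there with $0\le\varphi\le1/2$ satisfies $0\le\langle\nu,\varphi\rangle\le\langle\nu,w\rangle=0$. □

**5.2. Shifts depending on $\gamma$.** The order in Theorem 3.1 cannot be lowered, even by shifts that vary in space and are adapted to the data.

THEOREM 5.1. *Let $1<s<3/2$ if $n=2$, and $1<s<2$ if $n\ge3$. There are $c>0$ and a family $\{\psi_\gamma\}_{\gamma\ge\gamma_0}$, bounded in $C^\infty(\Gamma)$, with the following property. If the solution of $(\mathrm P_\gamma)$ with obstacle $\psi_\gamma$ and shift $\bar\lambda\in L^2$ satisfies $u_\gamma\le\psi_\gamma$, then*

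$$
\operatorname{ess\,sup}\bar\lambda\ge c\,\gamma^{1-1/s}.
$$

*Proof.* Take $k=\min(2,d)$, $\theta=s-1$, $\rho=\gamma^{-1/(2s)}$, and $\psi_\gamma=\tilde u+Q_\rho$. We may assume that $\bar\lambda\le\gamma^{1-1/s}=\gamma\rho^2$. Then $w_\gamma\le\rho^2$ wherever $\lambda_\gamma>0$. Since $w_\gamma\ge0$, (2.3) gives

$$
\mathcal E_\rho(\mu)-\mathcal E_\rho(\lambda_\gamma)\ge\langle\mu-\lambda_\gamma,w_\gamma\rangle\ge-\rho^2\int_\Gamma\lambda_\gamma .
$$

By Lemma 5.2, $|\lambda_\gamma|_{L^\infty}\ge c\rho^{-2\theta}=c\gamma^{1-1/s}$. The claim follows from $\lambda_\gamma\le\bar\lambda^+$. □

**5.3. Fixed shifts.** From now on $k=1$. We carry out the construction of section 5.1 in pairwise disjoint open sets $O_1,O_2,\dots$, using the same $\theta$. Let $(w^j,\lambda^j)$ solve (2.1) for the datum $Q^j_{\rho_j}$ of the $j$th layer. Fix $\chi_j\in C_c^\infty(O_j)$ with $0\le\chi_j\le1$ and $\chi_j=1$ near $\Sigma^j_1$. Constants $c_j,C_j>0$ may depend on $j$, but on none of the widths $\rho_1,\rho_2,\dots$.

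PROPOSITION 5.1. *There are $\eta_j,\bar\rho_j>0$ such that, for every choice of $\rho_j\in(0,\bar\rho_j]$, some $\psi\in C^\infty(\Gamma)$ has the solution*

$$
\lambda^*=\sum_j\eta_j\lambda^j,\qquad w^*=\sum_j\eta_j\chi_jw^j .\tag{5.4}
$$

*Proof.* Choose $\bar\rho_j$ so that Lemmas 5.2 and 5.3 apply, and set

$$
\hat Q^j=\chi_jw^j-A^{-1}\lambda^j=\chi_jQ^j_{\rho_j}-(1-\chi_j)A^{-1}\lambda^j .
$$

The measure $\lambda^j$ has bounded mass and is supported in $\Sigma_1^j$. The kernel of $A^{-1}$ is smooth off the diagonal. Hence $\hat Q^j$ is bounded in $C^\infty$ uniformly in $\rho_j$, and we can choose $\eta_j$ with

$$
\eta_j\sup_{\rho_j\le\bar\rho_j}\big(|\hat Q^j|_{C^j}+|\lambda^j|_*\big)\le2^{-j}.
$$

Then $Q=\sum_j\eta_j\hat Q^j$ is smooth. The series in (5.4) converge in $H^{-s}$ and $H^s$, respectively. Their sums are nonnegative and satisfy $w^*=Q+A^{-1}\lambda^*$. Finally, $\chi_j\lambda^i=0$ for $i\ne j$ and $\chi_j\lambda^j=\lambda^j$, so $\langle\lambda^*,w^*\rangle=0$. Thus (2.1) holds for $\psi=\tilde u+Q$. □

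THEOREM 5.2. *Let $s\ge1/2$ and $2\le p\le\infty$.*

(i) *If $s\le1+\frac1{2p}$, every $\psi\in C^\infty(\Gamma)$ admits a feasible shift in $L^p$.*

(ii) *If $s>1+\frac1{2p}$, there is $\psi\in C^\infty(\Gamma)$ with $\lambda^*\notin L^p$. For this $\psi$ and every $\bar\lambda\in L^p$, the control $u_\gamma$ violates the constraint for all sufficiently large $\gamma$.*

*Proof.* For $s\le1$, part (i) is contained in Theorem 3.1. For $s>1$ it follows from Theorem 4.1 and Proposition 2.1, since then $s\le5/4$ and $p\le1/(2s-2)$.

For (ii), choose $\theta\le s-1$ with $\frac1{2p}<\theta<\frac12$. If the multiplier in (5.4) belongs to $L^p$, then $\lambda^*\ge\eta_j\lambda^j$ and (5.3) give

$$
|\lambda^*|_{L^p}\ge c_j\rho_j^{1/p-2\theta}\quad\text{for all }j .
$$

The exponent is negative. Choosing each $\rho_j$ so that the right-hand side exceeds $j$ excludes $\lambda^*\in L^p$. Proposition 2.1 completes the proof. □

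PROPOSITION 5.2. *For $1<s<3/2$ and $\epsilon>0$, there is $\psi\in C^\infty(\Gamma)$ with $u^*\notin H^{5/2+\epsilon}$.*

*Proof.* Take $\theta=s-1$ and $\alpha=\frac52-2s+\epsilon$. Decreasing $\epsilon$, we may assume that $|\alpha|<1/2$. In the $j$th layer let $\varphi_j=\phi(\xi/(10\rho_j))$. Then

$$
|\varphi_j|_{-\alpha}\le C_j\rho_j^{1/2+\alpha}=C_j\rho_j^{1-2\theta+\epsilon}.
$$

For $\alpha\le0$ this follows by interpolation between $L^2$ and $H^1$. For $\alpha>0$ it follows by scaling in $\xi$, because $\phi$ has finite homogeneous $H^{-\alpha}(\mathbb R)$-norm.

By Lemma 5.3, the multiplier in (5.4) satisfies $\langle\lambda^*,\varphi_j\rangle\ge c_j\rho_j^{1-2\theta}$. If $\rho_j\to0$ fast enough, then $\lambda^*\notin H^\alpha$. Since $\lambda^*=A(\tilde u-u^*)$, the claim follows. □

**6. The value functional and the exponent of its model.** In this section $\bar\lambda=0$. Let $V^\infty$ be the value of (P), and put $e(\gamma)=V^\infty-V(\gamma)$.

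LEMMA 6.1. *We have*

$$
e(\gamma)=\min_{0\le\nu\in L^2}\Big\{\tfrac12|\nu-\lambda^*|_*^2+\langle\nu,w^*\rangle+\tfrac1{2\gamma}|\nu|_0^2\Big\},\tag{6.1}
$$

*and the minimum is attained at $\lambda_\gamma$.*

*Proof.* By (2.3), the expression in braces equals $\mathcal E(\nu)+\frac1{2\gamma}|\nu|_0^2-\mathcal E(\lambda^*)$. Its gradient at $\lambda_\gamma=\gamma w_\gamma^-$ is $w_\gamma^+$, so $\lambda_\gamma$ is the minimizer. By (2.1) and (2.2),

$$
\mathcal E(\lambda^*)=-\tfrac12|\lambda^*|_*^2,\qquad\mathcal E(\lambda_\gamma)=-\tfrac12|\lambda_\gamma|_*^2-\tfrac1\gamma|\lambda_\gamma|_0^2 .
$$

The minimum is therefore $\frac12|\lambda^*|_*^2-\frac12|\lambda_\gamma|_*^2-\frac1{2\gamma}|\lambda_\gamma|_0^2=V^\infty-V(\gamma)$. □

THEOREM 6.1. *Let $r_s=\frac5{2s}-1$. The following statements hold as $\gamma\to\infty$.*

(i) *If $1/2\le s\le5/4$, then $\lambda_\gamma\to\lambda^*$ in $L^2$ and $\gamma e(\gamma)\to\frac12|\lambda^*|_0^2$.*

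(ii) *If $5/4<s<3/2$, then $e(\gamma)=o(\gamma^{-r_s})$.*

(iii) *If $5/4<s<3/2$ and $\epsilon(\gamma)$ is any positive function tending to zero, there is $\psi\in C^\infty(\Gamma)$ with*

$$
\limsup_{\gamma\to\infty}\frac{e(\gamma)}{\epsilon(\gamma)\,\gamma^{-r_s}}=\infty .
$$

*Proof.* (i) By sections 3 and 4, $\lambda^*\in L^2$. Taking $\nu=\lambda^*$ in (6.1) gives

$$
\tfrac12|\lambda_\gamma-\lambda^*|_*^2+\tfrac1{2\gamma}|\lambda_\gamma|_0^2\le e(\gamma)\le\tfrac1{2\gamma}|\lambda^*|_0^2 .
$$

Thus $\lambda_\gamma\to\lambda^*$ in $H^{-s}$ and $|\lambda_\gamma|_0\le|\lambda^*|_0$. This implies strong convergence in $L^2$, and then the limit of $\gamma e(\gamma)$.

(ii) Here $a=\frac52-s<s$. Put $T=\gamma^{-1/s}$. By (4.3), we can choose $t\in[T,2T]$ with $F(t)=o(T^a)$. We use $\nu=P_t\lambda^*\ge0$ in (6.1), so that $\langle\nu,w^*\rangle=F(t)$. In the notation of section 4,

$$
|\nu-\lambda^*|_{-s}^2=t^a\sum_i\frac{(1-e^{-t\omega_i})^2}{(t\omega_i)^a}\,\omega_i^{a-s}\hat\lambda_i^2,
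$$

$$
|\nu|_0^2=t^{a-s}\sum_i(t\omega_i)^{s-a}e^{-2t\omega_i}\,\omega_i^{a-s}\hat\lambda_i^2 .
$$

Both sums tend to zero by Theorem 4.1 and dominated convergence. Hence $e(\gamma)=o(T^a)=o(\gamma^{-r_s})$.

(iii) We use Proposition 5.1 with $\theta=s-1$. Let $e_j$ be the value error for the single datum $Q^j_{\rho_j}$, and let $m_j$ be the mass of the associated function $\mu$. Suppose that $e_j(\gamma)<m_j\rho_j^2$. The minimizer $\nu$ in (6.1) for this datum then has dual energy within $m_j\rho_j^2$ of the minimum, so Lemma 5.2 applies. It gives

$$
c_j\rho_j^{1-4\theta}\le|\nu|_0^2\le2\gamma m_j\rho_j^2\le C_j\gamma\rho_j^{3-2\theta}.
$$

This is impossible at $\gamma_j=b_j\rho_j^{-2s}$ if $b_j>0$ is small enough, independently of $\rho_j$. Consequently,

$$
e_j(\gamma_j)\ge m_j\rho_j^2\ge c_j\gamma_j^{-r_s}.\tag{6.2}
$$

Now let $\lambda_\gamma$ belong to the combined problem (5.4), and put $\nu=\eta_j^{-1}\chi_j\lambda_\gamma$. Then

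$$
\nu-\lambda^j=\eta_j^{-1}\chi_j(\lambda_\gamma-\lambda^*),\qquad\langle\nu,w^j\rangle\le\eta_j^{-2}\langle\lambda_\gamma,w^*\rangle,\qquad|\nu|_0\le\eta_j^{-1}|\lambda_\gamma|_0 .
$$

Multiplication by $\chi_j$ is bounded on $H^{-s}$. Hence (6.1) gives $e_j(\gamma)\le C_je(\gamma)$ for all $\gamma$. Together with (6.2), this yields $e(\gamma_j)\ge c_j\gamma_j^{-r_s}$. Since $c_j$ does not depend on the widths, we can choose each $\rho_j$ so small that $\gamma_j\ge j$ and $\epsilon(\gamma_j)\le c_j/j$. □

*Remark* 6.1. If $\gamma e(\gamma)$ stays bounded along a sequence $\gamma\to\infty$, then (6.1) forces $\lambda^*\in L^2$. By Theorem 5.2, for every $s>5/4$ there is therefore a smooth obstacle with $\gamma e(\gamma)\to\infty$. Thus square integrable feasible shifts and the exponent $r=1$ in (1.1) cease to be guaranteed at the same value of $s$. We do not determine the best exponent for $s\ge3/2$.
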